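# The number of statistical queries needed to find a hidden clique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Krivelevich and Sudakov find a hidden clique of size $c\sqrt n$, for any $c>0$, by guessing about $2\log_2(1/c)$ of its vertices. We ask whether some other kind of guess is cheaper, and show that in the statistical query model none is. In this model an algorithm learns the mean of any function of a random row of the adjacency matrix, with an adversarial error as large as the standard error of $n$ samples. Let $(\log_2 n)^3\le k=O(\sqrt n)$, let $\gamma=k^2/n$, and let $s$ be the least integer with $(2^s-1)\gamma e^\gamma>2$. If $s\ge2$, and $k$ differs by a constant factor from the values at which $s$ jumps, then the number of queries needed to detect or to find a hidden $k$-clique is $\Theta((n/k)^s)$. The previous bound gave the exponent only up to a constant factor, and only for $k\le n^{1/2-\delta}$. The exponent $s$ drops by at most an additive constant if each query may involve $\log_2(n/k^2)$ rows. The main tool is a sharp estimate for the intersection of two random members of a large family of $k$-sets.

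## 1 Introduction

A graph with a *hidden clique* of size $k$ is obtained from the random graph $G(n,1/2)$ by adding all edges inside a random set $Q$ of $k$ vertices. The problem of finding $Q$ goes back to Jerrum [10] and Kučera [12].

Alon, Krivelevich and Sudakov [1] solved it in polynomial time for $k=c\sqrt n$ and every fixed $c>0$. For large $c$ they use the second eigenvector. For small $c$ they guess a set $S$ of $s$ vertices of $Q$ and pass to the common neighborhood of $S$. This divides the number of vertices by $2^s$ and keeps the rest of the clique, so $s=2\log_2(1/c)+O(1)$ is enough. A random guess is correct with probability about $(k/n)^s$, and the resulting running time is $n^{\log_2(1/c)+O(1)}$.

Deshpande and Montanari [3] improved the first step, reaching every $c>1/\sqrt e$ without guesses. Kunisky and Mao [13] recently lowered the additive constant in the exponent, and posed the problem of determining the best running time for each $c$. The leading term of their bounds is still the cost of guessing $S$. Feige and Krauthgamer [6] showed that the same factor of $2$ per step governs the Lovász–Schrijver hierarchy.

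There are, however, many other things to guess. One could guess a larger set that only partly lies in $Q$, a short list of sets one of which lies in $Q$, or weights that are correlated with $Q$. One could also test many guesses at once by adding up their statistics. *Is a set of clique vertices the best guess?* To give this question a meaning one needs a model that allows all these strategies and charges for each test.

The statistical query model of Kearns [11] is such a model. It was adapted to hidden cliques by Feldman, Grigorescu, Reyzin, Vempala and Xiao [8]. The rows of the adjacency matrix are treated as independent samples. The algorithm names an arbitrary function of a row, and receives its mean with an error comparable to the sampling error. The relative size of the common neighborhood of $S$ is one such mean. It is proved in [8] that if $k\le n^{1/2-\delta}$ for a fixed $\delta>0$, then $n^{\Omega(\log (n/k^2))}$ queries are needed at the accuracy of $n$ samples. The constant in this exponent is not determined there, and the result does not apply in the range $k=\Theta(\sqrt n)$ of [1].

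Here we answer the question in this model. For $(\log_2n)^3\le k=O(\sqrt n)$, outside small windows around explicit thresholds, we find the number of queries up to a constant *factor*, even when it is quasi-polynomial. It is the number of attempts needed to guess $s$ vertices of the clique, for an explicit $s=\log_2(n/k^2)+O(1)$, provided this $s$ is at least $2$. For example, define $c_s$ by
$$(2^s-1)\,c_s^2\,e^{c_s^2}=2,$$
so that $c_1\approx0.923$, $c_2\approx0.658$, $c_3\approx0.477$ and $c_4\approx0.344$. If $k=c\sqrt n$ with $c_s<c<c_{s-1}$, then the number of queries is $\Theta(n^{s/2})$. It follows from our bounds that the number is superpolynomial whenever $k=o(\sqrt n)$ in the above range, and that for $k=n^\beta$ with $0<\beta<1/2$ it is
$$n^{((1-\beta)(1-2\beta)+o(1))\log_2 n}.$$
These are statements about queries, and not lower bounds on the running time of general algorithms.

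As in [8], the lower bound reduces to estimating the mean of $2^{|K\cap K'|}$ for two random members $K,K'$ of a family of $k$-sets. The estimate in [8] fixes one member and lets the others overlap it as much as possible. We use the fact that all pairs must overlap simultaneously, and show that the extremal families are those with a common core. This is in the spirit of the Erdős–Ko–Rado theorem [5]. The proof separates a few popular vertices from the rest, as in the spread approximation method [14], and uses the sharp hypercontractive inequality for biased bits [16].

## 2 The main result

In this section we state the result, describe the algorithm, and prove that it is optimal. Logarithms are to base $2$, and $V=\{1,\dots,n\}$. We write
$$L=\log n,\qquad p=k/n,\qquad \gamma=k^2/n .$$
Throughout, $C$ is fixed, $L^3\le k\le C\sqrt n$, and $n$ is large.

### 2.1 The model and the statement

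A *row* is a vector $a\in\{-1,1\}^V$, where $1$ stands for an edge. Let $U$ be the uniform distribution on rows. Inner products and norms of functions of a row are taken in $L^2(U)$. For $T\subset V$ put $\Lambda_T(a)=\prod_{j\in T}(1+a_j)$. This is the density of a row conditioned to be $1$ on $T$, and
$$\langle\Lambda_T,\Lambda_{T'}\rangle=2^{|T\cap T'|}.\tag{1}$$
For a $k$-set $Q$ let $D_Q$ be the distribution with density $1+p(\Lambda_Q-1)$. Apart from the diagonal entry, this is the distribution of a random row of the adjacency matrix when the hidden clique is $Q$.

The unknown distribution $D$ is either $U$ or one of the $D_Q$. A *query* is any real function $f$ of a row. A *valid answer* is any number within
$$\sqrt{\operatorname{Var}_D(f)/m}$$
of $\mathbb E_Df$, where $m$ is a parameter. The case $m=n$ corresponds to a graph on $n$ vertices. An algorithm may be adaptive, randomized and computationally unbounded, and it must succeed for every $D$ and all valid answers. The oracle $\mathrm{VSTAT}(m)$ of [8] accepts only queries with values in $[0,1]$ and may make larger errors, so our lower bound applies to it as well.

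**Theorem 2.1** *Fix $0<\epsilon<1$, let $s=s(n)\ge2$ be an integer with $2^s=o(n/k)$, and put*
$$\rho=\frac{2e^{-\gamma}}{mp^2}.$$

*(i) If $\rho\le(1-\epsilon)(2^s-1)$, then there is an algorithm that makes $O((n/k)^s)$ queries and, with probability at least $0.9$, outputs $Q$ when $D=D_Q$ and reports that there is no clique when $D=U$.*

*(ii) If $\rho\ge(1+\epsilon)(2^{s-1}-1)$, then every algorithm that with probability at least $2/3$ decides whether $D=U$, or names one vertex of $Q$ when $D=D_Q$, makes $\Omega((n/k)^s)$ queries.*

*The implied constants depend only on $\epsilon$ and $C$.*

For $m=n$ we have $\rho=2/(\gamma e^\gamma)=o(n/k)$, which gives the statement in the abstract. Near a threshold, the two parts apply with consecutive values of $s$, and so differ by a factor $O(n/k)$.

### 2.2 The algorithm

For $S\subset V$ define
$$g_S(a)=\Lambda_S(a)\prod_{j\notin S}(1+pa_j).$$
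The first factor selects the common neighbors of $S$, and the second favors rows of large degree. All our queries have the form $g_S-g_{S'}$, where $S\neq S'$ and $s\le|S|,|S'|\le s+3$. Asking about two guesses at once is what yields the exact thresholds. The resulting elimination procedure is a form of the Scheffé tournament from density estimation [4].

Multiplying over the coordinates gives
$$\mathbb E_Ug_S=1,\qquad \langle g_S,\Lambda_Q\rangle=(1+p)^k\Big(\frac2{1+p}\Big)^{|S\cap Q|},\qquad \langle g_S,g_{S'}\rangle=(1+o(1))e^\gamma2^{|S\cap S'|}.$$
Put $i=|S\cap Q|$, $i'=|S'\cap Q|$ and $u=|S\cap S'|$. The mean of $g_S-g_{S'}$ is zero under $U$. Under $D_Q$ it is
$$(1+o(1))\,pe^\gamma\,(2^i-2^{i'}),\tag{2}$$
and it is exactly zero if $i=i'$.

The second moment of $g_S-g_{S'}$ under $U$ is $(1+o(1))e^\gamma(2^{|S|}+2^{|S'|}-2^{u+1})$, which is $\Theta(2^s)$. The clique rows add at most $O(p4^s)=o(2^s)$ to it. Since $1/m=\rho p^2e^\gamma/2$, the error of a valid answer is at most
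$$(1+o(1))\,pe^\gamma\sqrt{\tfrac{\rho}{2}\big(2^{|S|}+2^{|S'|}-2^{u+1}\big)}.\tag{3}$$

To *compare* two distinct sets of the same size, we ask the query $g_S-g_{S'}$ and declare $S$ the winner if the answer is nonnegative, and $S'$ otherwise. A *tournament* on a list goes through it once, comparing the current winner with the next set. Repetitions of the current winner are skipped.

**Lemma 2.2** *Suppose that $\rho\le(1-\epsilon)(2^s-1)$, $D=D_Q$, $S\subset Q$ and $|S|=|S'|=t$. Then $S$ beats $S'$ in each of the following cases.*

*(a) $t=s$, and either $S'\cap Q=\emptyset$, or $|S'\cap Q|=1$ and $2^s>1+4/\epsilon$.*

*(b) $t\in\{s+1,s+2\}$, $S'\not\subset Q$ and $|S\cap S'|=t-1$.*

*(c) $t=s+2$ and $S'\not\subset Q$.*

**Proof.** By (2) and (3) it suffices that
$$(2^t-2^{i'})^2\ge(1-\epsilon/2)(2^s-1)(2^t-2^u).$$
In case (a) the right side is at most $(1-\epsilon/2)(2^s-1)^2$, and the left side is $(2^s-1)^2$ or $(2^s-2)^2$. The latter is large enough when $2^s-1>4/\epsilon$. In case (b) both $2^t-2^{i'}$ and $2^t-2^u$ equal $2^{t-1}\ge2^s$. In case (c) the left side is at least $2^{2s+2}$ and the right side is less than $2^s\cdot2^{s+2}$. $\Box$

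Let $\delta=1/(100\log(1+4/\epsilon))$ and $B=\lceil\delta/p\rceil$.

**Algorithm G**

**Input:** Access to valid answers for $D$.

1. Form $\lceil10p^{-s}/B\rceil$ lists, each consisting of $B$ independent random $s$-subsets of $V$. Keep the winner of a tournament on each list.
2. For each kept set $S$ do the following twice. Choose $\lceil10/p\rceil$ independent random vertices $j\notin S$, run a tournament on the sets $S\cup\{j\}$, and replace $S$ by the winner.
3. Run a tournament on the kept sets, which now have $s+2$ elements. Call the winner $S$.
4. For each $j\notin S$ ask the query $g_{S\cup\{j\}}-g_S$. Let $W$ be the set of all $j$ for which the answer exceeds $pe^\gamma2^{s+1}$.

**Output:** The set $S\cup W$ if $W\ne\emptyset$, and "no clique" otherwise.

**Proof of Theorem 2.1(i).** There are $O(p^{1-s})$ lists, so Steps 1–3 make $O(p^{-s})$ queries. Step 4 makes fewer than $n=\gamma p^{-2}=O(p^{-s})$ queries.

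Suppose that $D=D_Q$. As $s^2=o(k)$, a random $s$-set lies in $Q$ with probability at least $p^s/2$. So with probability at least $1-e^{-5}$ one of the sets in Step 1 lies in $Q$. Consider the first such set.

The probability that another set on its list meets $Q$ is at most $Bsp$. This is at most $0.01+o(1)$ if $2^s\le1+4/\epsilon$. For every $s$, the probability that another set on the list meets $Q$ in two or more vertices is at most $Bs^2p^2=o(1)$. By Lemma 2.2(a), our set therefore wins its tournament with probability at least $0.99-o(1)$.

In each of the two rounds of Step 2, some vertex chosen for this set lies in $Q$ with probability at least $1-e^{-5}$. By Lemma 2.2(b), once a subset of $Q$ enters the tournament, the current winner remains a subset of $Q$. By Lemma 2.2(c) the same holds in Step 3. Thus $S\subset Q$ at the beginning of Step 4 with probability at least $0.9$.

In Step 4 the mean of the query is $(1+o(1))pe^\gamma2^{s+2}$ if $j\in Q$, and zero otherwise. By (3) the error is at most $(1+o(1))pe^\gamma2^{s+1/2}$. Hence $W=Q\setminus S$. If $D=U$, all the means are zero and the same bound on the error gives $W=\emptyset$. $\Box$

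### 2.3 Intersections of sets from a large family

Call a random $k$-subset $K$ of $V$ *$w$-bounded* if it takes each value with probability at most $w/\binom nk$. A uniformly chosen member of a family containing at least a $1/w$ fraction of all $k$-sets is an example.

Two uniformly random $k$-sets have a nearly Poisson intersection with mean $\gamma$, so that $\mathbb E\,2^{|K\cap K'|}\approx e^\gamma$. If both are required to contain a fixed $s$-set, they become about $p^{-s}$-bounded and this expectation grows by a factor of about $2^s$. The next proposition says that a family which is larger by a constant factor already does essentially no better than one with $s-1$ fixed vertices.

**Proposition 2.3** *For every $\eta>0$ there is $A=A(\eta,C)\ge1$ with the following property for all large $n$. If $1\le s\le L$ and $K,K'$ are independent $(p^{-s}/A)$-bounded random $k$-sets, not necessarily with the same distribution, then*
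$$e^\gamma-\eta\;\le\;\mathbb E\,2^{|K\cap K'|}\;\le\;(1+\eta)\,2^{s-1}e^\gamma .$$

**Proof.** We need a cruder bound on higher moments, whose proof we postpone.

**Lemma 2.4** *Let $1\le s\le L$, and let $K,K'$ be independent $p^{-s}$-bounded random $k$-sets. Then for $2\le\lambda\le1/(4p)$,*
$$\mathbb E\,\lambda^{|K\cap K'|}\le e^{3\lambda\gamma}\lambda^{s+1}.$$

Let $w=p^{-s}/A$, so that $w\le2^{L^2}$. For every $Y\subset V$, each of $K,K'$ contains $Y$ with probability at most $wp^{|Y|}$. Put $\theta=L^{-4}$ and
$$H=\{j\in V:\Pr(j\in K')\ge\theta\}.$$

We first show that $|H|\le L^7$. Otherwise take $H_0\subset H$ of size $\ell=\lceil L^7\rceil$. Since $\mathbb E|K'\cap H_0|\ge\theta\ell$ and $|K'\cap H_0|\le\ell$, the event $|K'\cap H_0|\ge\theta\ell/2$ has probability at least $\theta/2$. By the union bound its probability is at most $w(\ell p)^{\theta\ell/2}\le2^{L^2-L^3/2}$, a contradiction.

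Next we claim that
$$\Pr(|K\cap K'\cap H|\ge s)\le2/A.\tag{4}$$
For $Y\subset H$ let $x_Y=\Pr(K\cap H=Y)\le wp^{|Y|}$. For an $s$-set $T\subset H$, the Cauchy–Schwarz inequality gives
$$\Pr(T\subset K)^2\le\sum_{T\subset Y\subset H}p^{(|Y|-s)/2}\sum_{T\subset Y\subset H}x_Y^2\,p^{-(|Y|-s)/2}\le(1+\sqrt p)^{|H|}\,wp^s\sum_{T\subset Y\subset H}x_Y\,p^{(|Y|-s)/2}.$$
Sum this over $T$. A set $Y$ contains at most $|H|^{|Y|-s}$ sets $T$, and $|H|\sqrt p=o(1)$. Therefore
$$\sum_T\Pr(T\subset K)^2\le2wp^s=2/A.$$
The same argument applies to $K'$. The probability in (4) is at most $\sum_T\Pr(T\subset K)\Pr(T\subset K')$, so (4) follows by another application of Cauchy–Schwarz.

We now turn to $J=|(K\cap K')\setminus H|$. Fix a constant $M$, and for $X\subset V$ define
$$\Phi(X)=\mathbb E_{K'}\min\big(2^{|(X\cap K')\setminus H|},M\big).$$
Let $\mu$ be the distribution that includes each vertex in $X$ independently with probability $p$. Adding or removing $j$ changes $\Phi$ by at most $M\theta_j$, where $\theta_j=\Pr(j\in K')<\theta$ for $j\notin H$ and $\theta_j=0$ for $j\in H$. Note that $\sum_j\theta_j\le k$.

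Thus the Doob martingale of $\Phi$ under $\mu$ has differences bounded by $b=M\theta$, and the sum of its conditional variances is at most $v=pM^2\sum_j\theta_j^2\le M^2\theta\gamma$. Freedman's inequality [9] bounds the probability of a deviation $t$ by $2\exp(-t^2/(2v+2bt/3))$. Hence
$$\mu\big(|\Phi-\mathbb E_\mu\Phi|>L^{-1/2}\big)\le e^{-\Omega(L^3)}.$$
By Stirling's formula $\mu(|X|=k)\ge1/(3\sqrt k)$, so the distribution of $K$ has density at most $3\sqrt k\,w=2^{O(L^2)}$ with respect to $\mu$. It follows that $\mathbb E\,\Phi(K)=\mathbb E_\mu\Phi+o(1)$.

For fixed $K'$ and $X\sim\mu$, the variable $|(X\cap K')\setminus H|$ is binomial, with success probability $p$ and between $k-|H|$ and $k$ trials. Its total variation distance from a Poisson variable $Z$ of mean $\gamma$ is at most $|H|p+kp^2=o(1)$. We conclude that
$$\mathbb E\min(2^J,M)=\mathbb E\min(2^Z,M)+o(1).\tag{5}$$
Since $\mathbb E\,2^Z=e^\gamma$ and $\gamma\le C^2$, taking $M$ large proves the lower bound in the proposition.

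For the upper bound, let $\mathcal E$ be the event that $|K\cap K'\cap H|\le s-1$ and $2^J\le M$. On $\mathcal E$ we have $2^{|K\cap K'|}\le2^{s-1}\min(2^J,M)$. By (4), (5) and Markov's inequality, $\mathcal E$ fails with probability at most $2/A+2e^\gamma/M$. On its complement we use Cauchy–Schwarz and Lemma 2.4 with $\lambda=4$. This gives
$$\mathbb E\,2^{|K\cap K'|}\le2^{s-1}(e^\gamma+o(1))+e^{6\gamma}2^{s+1}\big(2/A+2e^\gamma/M\big)^{1/2}.$$
The upper bound follows when $A$ and $M$ are large enough. $\Box$

**Proof of Lemma 2.4.** We use the following inequality of Oleszkiewicz [16]; see also [15, Theorem 10.18]. Let $p<1/2$, $R=(1-p)/p$, $q>2$ and $1/q+1/q'=1$. For a function $h$ on subsets of $V$, let $\hat h(T)$ be its coefficients in the $\mu$-orthonormal basis $\prod_{j\in T}(x_j-p)/\sqrt{p(1-p)}$, where $x$ is the indicator vector of the set. Then
$$\sum_T\sigma^{|T|}\hat h(T)^2\le\|h\|_{L^{q'}(\mu)}^2,\qquad\text{where}\quad\sigma=\frac{R^{1/q}-R^{-1/q}}{R^{1/q'}-R^{-1/q'}}.$$

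Choose $q$ so that $R^{2/q}=\lambda$, which is possible because $1<\lambda<R$. Put $y=\lambda-1$. Then $\sigma=yR/(R^2-\lambda)$ and $p(1-p)=R/(1+R)^2$, so $\sigma\ge yp(1-p)$.

Let $h$ be the density of $K$ with respect to $\mu$. It has mean $1$, and $h\le3\sqrt k\,p^{-s}\le R^{s+1}$, since $p\sqrt k$ and $sp$ tend to zero. Hence
$$\|h\|_{L^{q'}(\mu)}^2\le R^{2(s+1)/q}=\lambda^{s+1}.$$
Writing $\xi=\mathbf 1_K-p$, we obtain
$$\sum_Ty^{|T|}\Big(\mathbb E\prod_{j\in T}\xi_j\Big)^2\le\lambda^{s+1}.$$
The same holds for $\xi'=\mathbf 1_{K'}-p$. By independence and Cauchy–Schwarz,
$$\mathbb E\prod_{j\in V}(1+y\xi_j\xi'_j)\le\lambda^{s+1}.$$

It remains to bound this product from below. A vertex of $K\cap K'$ contributes $1+y(1-p)^2\ge\lambda(1-yp)$, because $\lambda\ge2$. A vertex in exactly one of the two sets contributes at least $1-yp$, and any other vertex at least $1$. As $yp\le1/4$, the product is at least
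$$\lambda^{|K\cap K'|}(1-yp)^{2k}\ge\lambda^{|K\cap K'|}e^{-3\lambda\gamma}.\qquad\Box$$

### 2.4 The lower bound

We show that every query has one answer which is valid for $U$ and for all but an $O(p^s)$ fraction of the cliques.

**Proof of Theorem 2.1(ii).** Let $\eta=\epsilon/4$, take $A$ from Proposition 2.3, and put $\alpha=Ap^s$.

Consider a nonconstant query $f$. After an affine change we may assume that $\mathbb E_Uf=0$ and $\|f\|=1$. The mean of $f$ under $D_Q$ is $p\langle f,\Lambda_Q\rangle$. Its variance is at least $1-p$, since $D_Q$ is a mixture in which $U$ has weight $1-p$.

Order the $k$-sets $Q$ by the value of $\langle f,\Lambda_Q\rangle$. Let $\mathcal A$ and $\mathcal A'$ consist of the top and the bottom $\lceil\alpha\binom nk\rceil$ sets. Together they contain at most a $4\alpha$ fraction of all $k$-sets. Let $\phi$ and $\phi'$ be the averages of $\Lambda_Q$ over $\mathcal A$ and over $\mathcal A'$. Every $Q\notin\mathcal A\cup\mathcal A'$ satisfies
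$$\langle f,\phi'\rangle\le\langle f,\Lambda_Q\rangle\le\langle f,\phi\rangle .$$

By (1) and Proposition 2.3, both $\|\phi\|^2$ and $\|\phi'\|^2$ are at most $(1+\eta)2^{s-1}e^\gamma$, while $\langle\phi,\phi'\rangle\ge e^\gamma-\eta$. Also $\|\phi-1\|^2=\|\phi\|^2-1$, and likewise for $\phi'$. Since $s\ge2$, the squared distance between any two of the functions $1,\phi,\phi'$ is at most
$$2(1+3\eta)(2^{s-1}-1)e^\gamma\le\frac{1+3\eta}{1+\epsilon}\cdot2\rho e^\gamma\le\frac{4(1-p)}{mp^2}.$$
Thus the three numbers $0$, $p\langle f,\phi\rangle$ and $p\langle f,\phi'\rangle$ lie in an interval of length $2\sqrt{(1-p)/m}$. Let $z(f)$ be its midpoint. This is a valid answer for $U$, and for every $D_Q$ with $Q\notin\mathcal A\cup\mathcal A'$.

Let the oracle answer $z(f)$ whenever this is valid, and the exact mean otherwise. Suppose that the algorithm makes at most $N$ queries, and fix its random choices. Its run on $U$ determines at most $N$ queries, and its run on $D_Q$ is identical unless $Q$ is exceptional for one of them. For a uniformly random $Q$ the two runs therefore differ with probability at most $4\alpha N$.

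Deciding whether $D=U$ thus requires $4\alpha N\ge1/3$. Naming a vertex of $Q$ requires $4\alpha N+p\ge2/3$, because the output of the run on $U$ is independent of $Q$. In both cases $N\ge p^{-s}/(12A)$. $\Box$

### 2.5 Queries that involve several rows

Codegrees, subgraph counts and low moments of the spectrum involve several rows at a time. To include them, consider $m$ independent rows $a^1,\dots,a^m$. An *$r$-row query* is any function $F(a^1,\dots,a^m)$ that is a sum of functions each depending on at most $r$ rows. A valid answer differs from the mean of $F$ by at most the standard deviation of $F$ under $U^m$. Related notions were studied by Feldman and Ghazi [7] and by Brennan, Bresler, Hopkins, Li and Schramm [2].

**Theorem 2.5** *Let $m\ge n/k$ and $1\le r\le\log(n/k^2)$, and suppose that $s=\lfloor\log(1/(mp^2))\rfloor-6$ is positive. Every algorithm that with probability at least $2/3$ decides whether $D=U$, or names a vertex of $Q$, makes at least $(n/k)^s/12$ $r$-row queries.*

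**Proof.** The density of $m$ independent rows from $D_Q$ is $\sum_I\Psi_{Q,I}$, where $I$ ranges over the subsets of $\{1,\dots,m\}$ and
$$\Psi_{Q,I}=p^{|I|}\prod_{i\in I}\big(\Lambda_Q(a^i)-1\big).$$
Terms with different sets $I$ are orthogonal in $L^2(U^m)$, and those with $|I|>r$ are orthogonal to every $r$-row query. Let $F$ be such a query, with mean $0$ and variance $1$ under $U^m$. Its mean under $D_Q$ is $\langle F,\Psi_Q\rangle$, where $\Psi_Q=\sum_{1\le|I|\le r}\Psi_{Q,I}$.

Let $K,K'$ be independent and uniform in a family that contains at least a $p^s$ fraction of all $k$-sets. Apply Lemma 2.4 with $\lambda=2^d$ for $1\le d\le r$, noting that $\lambda\gamma\le1$. By (1),
$$\|\mathbb E\,\Psi_K\|^2=\sum_{d=1}^r\binom md p^{2d}\,\mathbb E\big(2^{|K\cap K'|}-1\big)^d\le e^3\sum_{d\ge1}\frac{(mp^22^{s+1})^d}{d!}\le e^3(e^{1/32}-1)<1 .$$
Use this for the top and the bottom $\lceil p^s\binom nk\rceil$ sets in the order given by $\langle F,\Psi_Q\rangle$. It shows that the answer $0$ is valid for $U$ and for all but a $4p^s$ fraction of the sets $Q$. The proof now ends as in Section 2.4. $\Box$

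The restriction on $r$ cannot be relaxed much. Let $m=n$ and $\gamma\le1$, and let $r\ge3$ be the least integer with $\gamma2^r\ge8r^2$. Then $r=\log(1/\gamma)+2\log\log(2/\gamma)+O(1)$. Take $F$ to be the average over all $Q$ of $\sum_{|I|=r}\Psi_{Q,I}$. By symmetry its mean is $\|F\|^2$ under every $D_Q$.

Put $j=r^2\le k/2$. Two uniform $k$-sets meet in exactly $j$ vertices with probability at least $e^{-3\gamma}(\gamma/(2j))^j$. Therefore
$$\|F\|^2\ge\Big(\frac\gamma r\Big)^re^{-3\gamma}\Big(\frac\gamma{2j}\Big)^j2^{(j-1)r}\ge e^{-3}\,4^j\Big(\frac\gamma{2r}\Big)^r\ge e^{-3}2^{j}>4 .$$
So the two possible means differ by more than twice the allowed error, and a single $r$-row query decides whether $D=U$.

## 3 Concluding remarks

In the statistical query model, guessing vertices of the clique is optimal up to a constant factor in the number of queries, away from explicit thresholds. Theorem 2.5 shows that, up to an additive constant in $s$, there is nothing to gain from queries on up to $\log(n/k^2)$ rows, although slightly more rows make guessing unnecessary for detection. We do not know the number of queries in the windows around the thresholds, where our bounds differ by a factor of order $n/k$.

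The constants $c_s$ belong to the model. An adversarial oracle erases every signal smaller than its tolerance, whereas on an actual graph the power method and message passing accumulate such signals over many steps. This is why the algorithm of [3] needs no guesses down to $c=1/\sqrt e$. It would be interesting to prove an analogue of Theorem 2.1 in a model that contains these iterations.

On an actual graph one can also restrict the guesses to sets that are themselves cliques, and share computation between different guesses as in [13]. Our lower bounds do not address either saving, and the question of the optimal running time remains open.
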